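\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}

\title{Learning Solomonoff Induction: On the Sample Complexity\\
and Length Generalization of Universal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solomonoff's universal predictor is uncomputable. Grau-Moya et al.\ (ICML 2024)
proposed to learn it from sampled sequences, and Li and Teng (2026) determined
what is guaranteed once the excess log-loss has been reduced to $\eta$. Neither
work shows that an algorithm can reach this point with fewer than exponentially
many samples. We determine the sample complexity of the problem. A single Turing
machine, given $O(n/\eta)$ sequences of length $n$ from any universal mixture,
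halts with high probability and attains excess log-loss $\eta$. This is optimal
up to a constant factor in the worst case over universal priors. The small
probability of not halting is essential: a learner that always halts needs
$2^{(1-o(1))n}$ sequences. We also settle the length-generalization question for
universal mixtures. A predictor learned from $m\le\mathrm{poly}(n)$ sequences of
length $n$ has excess log-loss $O(1+2^{K(g)}N/m)$ at every horizon $N\le g(n)$,
for all computable functions $g$ at once. Up to these horizons its cumulative KL
error is at most $K(\mu)+4$ in every environment $\mu$ with
$K(\mu)+K(g)\le\log m-O(1)$. No learner can remove the dependence on $g$. The
upper bounds come from a stopping rule that uses repetitions in the data to
certify that a simulation of all programs has nearly converged.
\end{abstract}

\section{Introduction}

Solomonoff induction \cite{Sol78} predicts every computable environment $\mu$
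with cumulative error $O(K(\mu))$, where $K$ is Kolmogorov complexity. Its prior
can be approached by running all programs for more and more steps. No algorithm
can say how many steps are enough, since the prior would then be computable.

A learned predictor has a further resource, namely a training set. In the
meta-learning account of language models, pretraining on sequences from a mixture
of tasks drives the model toward the Bayesian predictor for that mixture, and
Solomonoff induction is the limiting case in which the mixture is universal. The
force of this account depends on how much data the limiting case requires, and on
whether the result extends beyond the training length.

\paragraph{Motivating Prior Work.}
Grau-Moya et al.\ \cite{GM24} studied the estimation of Solomonoff's prior from
its own samples. They proved consistency, without a rate. Li and Teng \cite{LT26}
assumed a predictor with excess log-loss at most $\eta$. They showed that its
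excess prediction error is $O(\eta)$ on average over the prior, and can be of
order $\eta2^{K(\mu)}$ in a single environment. For a universal mixture and
sequences of length $n$, their finite-data bound becomes informative only beyond
$4^n$ samples, and it leaves the representation and optimization errors
uncontrolled. They list length generalization as an open problem.

\paragraph{Our Main Contributions.}
We answer the following question.
\begin{center}
\textit{How many sequences, and of what length, does an algorithm need\\
in order to learn Solomonoff induction?}
\end{center}

\textit{Optimal Sample Complexity.}
Theorem~\ref{thm:upper} gives one learner whose excess log-loss on $m$ sequences
of length $n$ is $O(n/m)+o(1)$, for every universal prior. The excess is measured
against the universal mixture itself, so there is no representation or
optimization term. Theorem~\ref{thm:lower} gives a universal prior on which no
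learner improves on the order $n/m$. The sample complexity is therefore
$\Theta(n/\eta)$.

\textit{An Exponential Price for Always Halting.}
Our learner runs forever on a small fraction of training sets.
Theorem~\ref{thm:total} shows that a learner without this defect has excess
log-loss $\Omega(n/\log^2n)$ even with $2^{0.99n}$ sequences, for every universal
prior.

\textit{Length Generalization and Task-Wise Guarantees.}
Theorem~\ref{thm:length} extends the rate to every computable test horizon, and
recovers Solomonoff's own bound, without the penalty $\eta2^{K(\mu)}$, in all
environments of complexity up to about $\log m$. Training sequences of length
$O(\log^2m)$ suffice at the cost of a factor $\log m$.
Theorem~\ref{thm:nolength} shows that the rate cannot hold uniformly over all
horizons.

These results concern data, and the source is the ideal universal mixture. The
running time of our learner has no computable bound. By Theorem~\ref{thm:total},
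this is true of every learner with a comparable guarantee.

\paragraph{Related Techniques.}
The digits of Chaitin's $\Omega$ tell how long programs must be run \cite{Cha75},
and they can be read from tosses of a coin with bias $\Omega$ \cite{OK09}. That
method has accuracy $m^{-1/2}$ and needs an exactly calibrated source. Our prior
is known only up to constant factors. Li and Vit\'anyi showed that samples from a
universal distribution contain helpful simple examples \cite{LV91}, and also the
worst inputs for a given algorithm \cite{LV92}. Theorem~\ref{thm:total} adapts
the second idea, together with the usual diagonalization against predictors (see
\cite{Leg06}). Answering each increase of a universal enumeration with a
proportional weight is familiar from the study of $\Omega$ \cite{KS01}. Our time
stamps resemble the enumeration-based models of algorithmic statistics
\cite{GTV01} and the linking schemes of \cite{BLLV98}. Calude and Stay
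\cite{CS08} obtain runtime cutoffs relative to a computable distribution on
times, which does not bound the prior weight of the slow programs. Hirahara and
Nanashima \cite{HN25} study the different problem of efficient inference for
time-bounded sources.

\section{Notations and Preliminaries}\label{sec:prelim}

We use standard facts about prefix complexity $K$ from \cite{LV08}. The alphabet
is binary and $\log$ has base $2$. We write $\lambda$ for the fair-coin measure
and $\delta_z$ for the point mass at a sequence $z$. For a total computable
function $g$, $K(g)$ is the least complexity of an index of $g$. The training
length is always a power of two, $n=2^k$. \emph{Block $k$} of a sequence consists
of positions $2^{k-1}+1,\dots,2^k$. Sequences that we define block by block begin
with a $0$.

\paragraph{Programs and universal mixtures.}
Fix an optimal prefix-free machine $V$. A \emph{program} is a string $p$ on which
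$V$ halts. To run $p$, we first decode it by computing $V(p)$, and then run the
monotone Turing machine with index $V(p)$ on fair coins. The steps of both phases
are counted, and decoding is charged at least $|p|$ steps. Let $\nu_p(x)$ be the
probability that the output begins with $x$. The program is \emph{total} if its
output is almost surely infinite. The measures generated by total programs are
the \emph{estimable} measures, and $K(\nu):=\min\{|p|:\nu_p=\nu\}$.

As in \cite{LT26}, a \emph{universal prior} is a probability distribution $w$ on
the estimable measures with $w_\nu=\Theta(2^{-K(\nu)})$, and its mixture is
$\xi:=\sum_\nu w_\nu\nu$. Implicit constants may depend on $V$ and $w$.

\begin{lemma}[Domination]\label{lem:dom}
Let $S$ be any set of programs. Suppose an algorithm maps each $p\in S$ to a
machine generating a measure $\varphi_p$. Then
$\sum_{p\in S}2^{-|p|}\varphi_p=O(\xi)$. Also,
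$\xi=O(\sum_{p\text{ total}}2^{-|p|}\nu_p)$.
\end{lemma}

\begin{proof}
The measure $\frac13\varphi_p+\frac23\delta_{p0^\infty}$ has complexity at most
$|p|+O(1)$. It determines $p$, because programs are prefix-free and a measure has
at most one atom of mass at least $2/3$. These measures are therefore distinct
terms of $\xi$, which proves the first claim. For the second, choose a shortest
program for each $\nu$.
\end{proof}

\paragraph{Time-bounded simulation.}
Solomonoff's semimeasure is $M:=\sum_p2^{-|p|}\nu_p$. Let $M_t$ be the same sum
with all runs cut off after $t$ steps. Its values are computable rationals, and
they increase to those of $M$. Let $\nu_{p,t}$ be the measure obtained by running
the string $p$ for $t$ steps and then appending fair coins to the output. Let
$\rho_t$ be the mixture that gives weight $2^{-|p|-1}$ to $\nu_{p,t}$ for each
$p$ decoded within $t$ steps, and the remaining weight to $\lambda$. Then
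\begin{equation}\label{eq:rho}
\rho_t\ge M_t/2,\qquad \rho_t\ge\lambda/2 .
\end{equation}
Let $T_p(n)$ be the random time at which $p$ prints its $n$th symbol. The
\emph{late mass} at time $t$ is
\[
\Lambda_n(t):=\sum_{p\text{ total}}2^{-|p|}\Pr[T_p(n)>t].
\]

\paragraph{Prediction error.}
Let $D_N(\mu\|\rho)$ be the KL divergence between the marginals on $\bits^N$. It
is the cumulative KL error of $\rho$ in environment $\mu$, and $D_N(\xi\|\rho)$
is the excess log-loss. The cumulative squared and Hellinger errors are at most
$(\ln2)D_N$ \cite[Lemma~1]{LT26}. For $E\subseteq\bits^N$ and $q=\xi(E)$, data
processing and the inequality $(1-q)\ln(1-q)\ge-q$ give
\begin{equation}\label{eq:event}
D_N(\xi\|\rho)\ge q\log\frac{q}{e\,\rho(E)} .
\end{equation}

\paragraph{Learners.}
A \emph{learner} is a probabilistic Turing machine. It receives $m$ independent
length-$n$ samples from $\xi$ and a horizon $N$, which is $n$ unless stated
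otherwise. If it halts, it prints a table $\rho$ of rational probabilities on
$\bits^N$. Thus the work of prediction is charged to the learner along with the
work of training. A learner \emph{achieves} a bound if, with probability at least
$2/3$, it halts and its output satisfies the bound.

\section{Learning from Finite Data: Sample Complexity}

\subsection{Sample Complexity: Upper Bound}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a deterministic learner with the following property. For every universal
prior and every $\beta>0$, there are a constant $C$ and a function $\zeta(m)\to0$
such that, for all large $n$ and all $2\le m\le n^2$, with probability at least
$1-\beta$ the learner halts and
\[
D_n(\xi\|\rho)\le \frac{Cn}{m}+\zeta(m).
\]
In particular, for each $\eta>0$ and all large $n$, $\lceil2Cn/\eta\rceil$
sequences give $D_n(\xi\|\rho)\le\eta$.
\end{theorem}

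The learner can enumerate the environments without any data. The main use of the
data is to decide when the enumeration may stop.

A \emph{format} is a triple of computable integer functions $b,r,\ell$ of $n$
such that $b\ge2$, $r,\ell\ge1$ and $rb\ell\le n/2$ for large $n$. It divides an
initial part of block $k$ into $rb$ \emph{slots} of $\ell$ symbols. For a slot
$\sigma$ and a word $y\in\bits^\ell$, let $[\sigma,y]$ be the set of
$x\in\bits^n$ that have $y$ in slot $\sigma$. The pair $(\sigma,y)$ is
\emph{repeated} if at least two of the samples lie in $[\sigma,y]$.

\begin{quote}
\textbf{Stopping rule.} Stop at the first time $t$ at which
$M_t([\sigma,y])>2^{-\ell}$ for every repeated pair $(\sigma,y)$.
\end{quote}

The rule waits until every repeated word is more probable under the simulation
than under coin tossing.

\begin{lemma}[Repetitions certify convergence]\label{lem:stop}
Fix a format and a universal prior. For all large $n$, all $m$ and all
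$\beta\in(0,1)$, with probability at least $1-\beta-O(m^2n2^{-\ell})$ the rule
stops at a time $t$ with
\[
\Lambda_n(t)\le O\!\left(\frac{r+\log(1/\beta)}{m}\right)+b^{-r}.
\]
\end{lemma}

We use the lemma in two regimes, each with its own format and rate $\varepsilon$.
\begin{itemize}
\item[(I)] $m\le n^a$ for a fixed integer $a\ge1$. Take $r=2a$,
$b=\lceil\sqrt n\rceil$, $\ell=\lfloor\sqrt n/(4r)\rfloor$ and
$\varepsilon:=1/m$.
\item[(II)] $m\le2^{\sqrt n/5}$. Take $b=2$, $r=\ell=\lfloor\sqrt n/2\rfloor$ and
$\varepsilon:=\sqrt n/m$.
\end{itemize}
In both, $m^2n2^{-\ell}\to0$ and $b^{-r}=O(1/m)$. So for fixed $\beta$ and large
$n$, with probability at least $1-\beta$,
\begin{equation}\label{eq:late}
\text{the rule stops and }\ \Lambda_n(t)=O(\varepsilon).
\end{equation}

\paragraph{Time-stamp construction.}
Every total program has a \emph{shadow}, which runs the program and prints a
stamp of the time at which it finished. The stamp is made of words that still
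look improbable at that time. A shadow is only $O(1)$ bits longer than its
program, so a universal mixture contains it with comparable weight. If the late
mass at time $t$ is well above $1/m$, then several samples carry stamps later
than $t$. We design the stamps so that among any $r+1$ of these, two share a word
that was chosen after time $t$. That repetition is still unexplained at time $t$,
and so the rule continues. The proof of Lemma~\ref{lem:stop} is in
Appendix~\ref{app:stop}.

The predictor $\rho_t$ then has excess log-loss $O(1+n/m)$. The constant term
reflects the unknown constant factors in $w$. Appendix~\ref{app:upper} reduces it
to $\zeta(m)$ by fitting the weights of the heaviest environments.

\begin{remark}\label{rem:M}
The rule also applies to samples from $M$ itself, the idealized setting of
\cite{GM24}, if outputs shorter than $n$ are discarded. In regime (I) it then
gives $\sum_{x\in\bits^n}|M(x)-M_t(x)|=O(1/m)$ with probability at least
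$1-\beta$. See the end of Appendix~\ref{app:stop}.
\end{remark}

\subsection{Sample Complexity: Tight Lower Bound}

\begin{theorem}[Tight lower bound]\label{thm:lower}
There are a universal prior, with mixture $\xi^*$, and constants $c,C_0>0$ with
the following property. Let $m=m(n)$ be computable, with
$n^{\Omega(1)}\le m(n)\le n^2$ and $m(2n)\le4m(n)$ for large $n$. Then every
learner
\begin{itemize}
\item[(a)] fails to achieve $D_n(\xi^*\|\rho)\le cn/m$ for infinitely many $n$;
\item[(b)] fails to achieve $D_n(\xi^*\|\rho)\le n/(m\log^{C_0}n)$ for every
large $n$.
\end{itemize}
\end{theorem}

Taking $m=\lfloor\kappa n\rfloor$ for a positive rational $\kappa<c/\eta$ shows
that the sample size in Theorem~\ref{thm:upper} is optimal up to a constant
factor. The lower bound applies even to learners designed for $\xi^*$.

\paragraph{Self-training argument.}
Suppose that we know the mixture to within a small multiple of $1/m$. We can then
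generate $m$ synthetic sequences that the learner cannot tell from real ones. If
its loss were much smaller than $n/m$, its output would let us compute the
mixture to a higher accuracy. We could then generate a larger synthetic training
set and repeat. This would compute the mixture from too little information. The
prior is chosen so that the simulation is possible although totality is
undecidable. The proof is in Appendix~\ref{app:lower}.

\subsection{Sharp Contrast with Learners That Always Halt}

\begin{theorem}[Exponential lower bound]\label{thm:total}
Fix a universal prior, a rational $\gamma\in(0,1)$, and a learner that halts on
all inputs and all coin sequences. For all large $n$ and \emph{every} training
set of at most $2^{(1-\gamma)n}$ sequences, with probability $1-o(1)$ over the
learner's coins,
\[
D_n(\xi\|\rho)=\Omega(n/\log^2n).
\]
The implicit constant depends on the prior, the learner and $\gamma$.
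\end{theorem}

This covers empirical log-loss minimization over any computable sequence of
finite model classes, and gradient descent with any computable budget. The proof
is in Appendix~\ref{app:total}.

\section{Learning from Finite Data: Length Generalization}

\subsection{Generalization to Every Computable Horizon}

The stopping time $t$ is determined by sequences of length $n$, but $\rho_t$ is a
measure on infinite sequences. It remains accurate far beyond length $n$, with no
further training.

\begin{theorem}[Length generalization]\label{thm:length}
Fix a universal prior, $\beta>0$, and regime (I) or (II). There is a constant $C$
such that, for all large $n$, with probability at least $1-\beta$ the rule stops
and $\rho_t$ has all of the following properties.
\begin{itemize}
\item[(a)] For every total computable $g$ and every $N\le g(n)$,
\[
D_N(\xi\|\rho_t)\le C\bigl(1+2^{K(g)}\varepsilon N\bigr).
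\]
\item[(b)] For every estimable $\mu$ and total computable $g$ with
$K(\mu)+K(g)\le\log(1/\varepsilon)-C$,
\[
D_{g(n)}(\mu\|\rho_t)\le K(\mu)+4 .
\]
\item[(c)] Let $f$ be total computable with $K(f)\le\log(1/\varepsilon)-C$. For
every $N$ and every total program $p$ with $\Pr[T_p(N)>f(n)]\le1/(N+1)$,
\[
D_N(\nu_p\|\rho_t)\le|p|+4 .
\]
\end{itemize}
\end{theorem}

A universal mixture contains environments that finish a computation of output
length $g(n)$ before printing their own $n$th symbol. A simulation that has
converged at length $n$ must have waited for most of them, so it has also nearly
converged at length $g(n)$. The proof is in Appendix~\ref{app:length}.

\paragraph{Implication I: Short training sequences.}
Apply (a) in regime (II) with $g(n)=2^n$. For a target horizon $N$, it shows that
$O(N\log N)$ sequences of length $O(\log^2N)$ give total excess log-loss $O(1)$.
The whole training set has $O(N\log^3N)$ symbols, which is little more than one
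test sequence.

\paragraph{Implication II: Task-wise error.}
Knowing only that the excess log-loss is $\eta$, one cannot exclude an error of
order $\eta2^{K(\mu)}$ \cite[Theorem~3]{LT26}. Part (b) shows that, in regime
(I), our predictor has no such term once $m$ exceeds a constant multiple of
$2^{K(\mu)+K(g)}$. Part (c) covers tasks whose prior weight is far below $1/m$,
provided that their running time has a simple bound. The learner is not told this
bound.

\subsection{Impossibility of Uniform Generalization}

\begin{theorem}[Lower bound at distant horizons]\label{thm:nolength}
Let $\xi^*$ be the mixture of Theorem~\ref{thm:lower}. There is a constant $C_0$
such that the following holds for every computable $m(n)\le n^2$, every learner
and all large $n$. If the learner halts with probability at least $2/3$ at each
horizon, then for every sufficiently large power of two $N$ it fails to achieve
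\[
D_N(\xi^*\|\rho)\le N/\log^{C_0}n .
\]
\end{theorem}

For $m=n$, the excess loss per symbol is thus $O(1/n)$ along each computable
horizon $g(n)\ge n$, but eventually exceeds $1/\mathrm{polylog}(n)$ for every
learner. So the factor $2^{K(g)}$ in Theorem~\ref{thm:length}(a) cannot be
replaced by a constant. The proof is in Appendix~\ref{app:nolength}.

\section{Conclusion}

Solomonoff induction can be learned from its own samples by a Turing machine. The
optimal excess log-loss per symbol is of order $1/m$, and this rate extends to
every computable test horizon. To attain it, the learner must let the data decide
how long to compute, and must accept a small probability of never halting.

Two questions remain open. Theorem~\ref{thm:lower} uses one particular universal
prior, and we have not determined the optimal rate for each prior separately. It
would also be useful to know whether repetitions in real data can guide the
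compute budget of a resource-bounded learner.

\begin{thebibliography}{BLLV98}
\bibitem[BLLV98]{BLLV98} A.~Buldas, P.~Laud, H.~Lipmaa, and J.~Villemson.
Time-stamping with binary linking schemes. In \emph{CRYPTO}, 1998.
\bibitem[Cha75]{Cha75} G.~J. Chaitin. A theory of program size formally identical
to information theory. \emph{J. ACM}, 22, 1975.
\bibitem[CS08]{CS08} C.~S. Calude and M.~A. Stay. Most programs stop quickly or
never halt. \emph{Adv. Appl. Math.}, 40, 2008.
\bibitem[GM$^+$24]{GM24} J.~Grau-Moya, T.~Genewein, M.~Hutter, L.~Orseau, et al.
Learning universal predictors. In \emph{ICML}, 2024. arXiv:2401.14953.
\bibitem[GTV01]{GTV01} P.~G\'acs, J.~Tromp, and P.~Vit\'anyi. Algorithmic
statistics. \emph{IEEE Trans. Inf. Theory}, 47, 2001.
\bibitem[HN25]{HN25} S.~Hirahara and M.~Nanashima. Complexity-theoretic universal
inductive inference. ECCC TR25-092, 2025.
\bibitem[KS01]{KS01} A.~Ku\v{c}era and T.~A. Slaman. Randomness and recursive
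enumerability. \emph{SIAM J. Comput.}, 31, 2001.
\bibitem[Leg06]{Leg06} S.~Legg. Is there an elegant universal theory of
prediction? In \emph{ALT}, 2006.
\bibitem[LT26]{LT26} Q.~Li and S.-H. Teng. Approximate Solomonoff induction: On
the robustness of learned universal predictors. arXiv:2610.29289, 2026.
\bibitem[LV91]{LV91} M.~Li and P.~Vit\'anyi. Learning simple concepts under
simple distributions. \emph{SIAM J. Comput.}, 20, 1991.
\bibitem[LV92]{LV92} M.~Li and P.~Vit\'anyi. Average case complexity under the
universal distribution equals worst-case complexity. \emph{Inf. Process. Lett.},
42, 1992.
\bibitem[LV08]{LV08} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov
Complexity and Its Applications}. Springer, 3rd edition, 2008.
\bibitem[OK09]{OK09} T.~Ord and T.~D. Kieu. Using biased coins as oracles.
\emph{Int. J. Unconv. Comput.}, 5, 2009.
\bibitem[Sol78]{Sol78} R.~J. Solomonoff. Complexity-based induction systems:
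Comparisons and convergence theorems. \emph{IEEE Trans. Inf. Theory}, 24, 1978.
\bibitem[YB99]{YB99} Y.~Yang and A.~Barron. Information-theoretic determination
of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:stop}}\label{app:stop}

\paragraph{Termination.}
Since $M_t$ increases to $M$, the rule stops unless some repeated pair has
$M([\sigma,y])\le2^{-\ell}$. Such a pair has $\xi([\sigma,y])=O(2^{-\ell})$ by
Lemma~\ref{lem:dom}. It is repeated with probability at most
$m^2\xi([\sigma,y])^2=O(m^22^{-\ell})\,\xi([\sigma,y])$. Summing over $y$ and over
the at most $n$ slots bounds the probability of not stopping by
$O(m^2n2^{-\ell})$.

\paragraph{Marks.}
Let $J:=b^r$. For $0\le j<J$, let $t_j$ be the least $t$ with
$M_t(\bits^n)\ge j/J$, or $\infty$ if there is none. Thus $t_0=0$. Write $j$ in
base $b$ as $j_1\cdots j_r$, most significant digit first. Index the slots by
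pairs $(i,d)$ with $1\le i\le r$ and $0\le d<b$. For $j\ge1$, let
$\sigma_j:=(i,j_i)$, where $i$ is the position of the last nonzero digit of $j$.

If $j\ge1$ and $t_j<\infty$, let $y_j$ be the first word with
$M_{t_j}([\sigma_j,y_j])\le2^{-\ell}$. It exists because the $2^\ell$ sets
$[\sigma_j,y]$ are disjoint. By the definition of the rule,
\begin{equation}\label{eq:mark}
\text{if $(\sigma_j,y_j)$ is repeated, the rule does not stop at any time $t\le t_j$.}
\end{equation}

\paragraph{Stamps.}
For $0\le j,u<J$, define the sets of $r$-digit numbers
\begin{align*}
A(j)&:=\{j_1\cdots j_{i-1}\,d\,0\cdots0:\ 1\le i\le r,\ 1\le d\le j_i\},\\
B(u)&:=\{u_1\cdots u_{i-1}\,(u_i+1)\,0\cdots0:\ 1\le i\le r,\ u_i<b-1\}.
\end{align*}
The elements $v$ of $A(j)$ are at most $j$ and have distinct slots $\sigma_v$.
The set $B(u)$ has at most $r$ elements, all greater than $u$. If $j>u$, the
first digit at which $j$ and $u$ differ gives an element of $A(j)\cap B(u)$.

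When $t_j<\infty$, the \emph{stamp of $j$} is the string of length $n/2$ that has
$y_v$ in slot $\sigma_v$ for each $v\in A(j)$, and zeros elsewhere. Suppose that
$r+1$ samples each have, as block $k$, the stamp of some number greater than $u$.
By the pigeonhole principle, $(\sigma_v,y_v)$ is repeated for some $v\in B(u)$.
By \eqref{eq:mark}, the rule can then stop only after time $t_v\ge t_{u+1}$.

\paragraph{Shadows.}
For an integer $T\ge0$, let $j(T):=\max\{j<J:t_j\le T\}$. The stamp of $j(T)$ is
computable from $n$ and $T$, since it involves only $M_0,\dots,M_T$. The
\emph{shadow} of $p$ is the machine that simulates one run of $p$ and, for each
$k$, prints as block $k$ the stamp of $j(T_p(2^k))$ for length $2^k$. It prints
zeros in the finitely many blocks for which the format is not valid. The shadow
of a total program generates a measure. By Lemma~\ref{lem:dom} there is $c_0>0$,
independent of $n$ and $u$, such that
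\begin{equation}\label{eq:shadow}
\xi(\text{block $k$ is the stamp of some $j>u$})\ge c_0F(u),
\quad\text{where }
F(u):=\sum_{p\text{ total}}2^{-|p|}\Pr[j(T_p(n))>u].
\end{equation}

\paragraph{The stopping time.}
Put $q:=8(r+1+\ln(1/\beta))/(c_0m)$. Let $u$ be the least nonnegative integer
with $F(u)\le q$. It exists because $F(J-1)=0$, and it does not depend on the
samples. We claim that, with probability at least $1-\beta$, the rule does not
stop before $t_u$.

This is clear if $u=0$. Otherwise $F(u-1)>q$, and in particular $t_u<\infty$. By
\eqref{eq:shadow}, the number of samples carrying the stamp of some $j>u-1$ is
binomial with mean at least $8(r+1+\ln(1/\beta))$. By the Chernoff bound it is at
least half its mean, and hence at least $r+1$, with probability at least
$1-\beta$. The claim follows from the property of stamps shown above.

It remains to bound $\Lambda_n(t_u)$. A run with finite time $T>t_u$ has either
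$j(T)>u$ or $j(T)=u$. Runs of the first kind contribute at most $F(u)\le q$. At
every time $T$ with $j(T)=u$ we have $M_T(\bits^n)\le(u+1)/J$, whereas
$M_{t_u}(\bits^n)\ge u/J$. So runs of the second kind contribute at most $1/J$.
Hence $\Lambda_n(t)\le q+b^{-r}$ for all $t\ge t_u$. \qed

\paragraph{Proof of Remark \ref{rem:M}.}
The termination bound holds with $M$ in place of $\xi$. The shadow of any
program, total or not, prints block $k$ whenever $T_p(2^k)<\infty$. Distinct
programs have distinct shadow machines, with programs of length $|p|+O(1)$. So
\eqref{eq:shadow} holds for $M$, with $F$ summed over all programs and all runs
with $T_p(n)<\infty$. The rest of the proof then bounds
$\sum_p2^{-|p|}\Pr[t<T_p(n)<\infty]$, which equals
$\sum_{x\in\bits^n}(M(x)-M_t(x))$. \qed

\section{Proof of Theorem \ref{thm:length}}\label{app:length}

\begin{lemma}[Delay]\label{lem:delay}
Let $f$ and $g$ be total computable functions. For all $n$ and $t$, we have
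$\Lambda_{g(n)}(t)=O(2^{K(g)}\Lambda_n(t))$. If $f(n)>t$, then
$\Lambda_n(t)=\Omega(2^{-K(f)})$.
\end{lemma}

\begin{proof}
Given a total program $p$, consider the machine that simulates $p$, spends at
least one step on each simulated step, and prints its $i$th symbol, a zero, only
after $p$ has printed $g(i)$ symbols. This machine has a total program $p'$ with
$|p'|\le|p|+K(g)+O(1)$ and $\Pr[T_{p'}(n)>t]\ge\Pr[T_p(g(n))>t]$. Distinct $p$
give distinct machines, and hence distinct $p'$. Summing over $p$ proves the
first claim. For the second, use the machine that prints zeros and waits $f(i)$
steps before the $i$th.
\end{proof}

We work on the event \eqref{eq:late}.

\paragraph{Part (a).}
By Lemma~\ref{lem:dom}, there is a constant $C'\ge1$ with $\xi\le C'(M_t+\Delta)$
on $\bits^N$. Here $\Delta\ge0$ is the contribution of the runs of total programs
with $T_p(N)>t$, and has mass $\Lambda_N(t)$. Let
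$G:=\{x:\Delta(x)\le M_t(x)\}$. By \eqref{eq:rho},
\begin{equation}\label{eq:split}
\xi/\rho_t\le4C'\text{ on }G,\qquad
\xi(G^c)\le2C'\Lambda_N(t),\qquad
\xi/\rho_t\le2^{N+1}\text{ everywhere}.
\end{equation}
Therefore $D_N(\xi\|\rho_t)\le\log(4C')+2C'(N+1)\Lambda_N(t)$. Finally,
$\Lambda_N(t)\le\Lambda_{g(n)}(t)=O(2^{K(g)}\varepsilon)$ by
Lemma~\ref{lem:delay}.

\paragraph{Part (c).}
If $f(n)>t$, Lemma~\ref{lem:delay} gives $\Lambda_n(t)=\Omega(2^C\varepsilon)$,
which contradicts \eqref{eq:late} for large $C$. So $f(n)\le t$. Hence
$\nu_p\le2^{|p|}M_t+\Delta'$ on $\bits^N$, where $\Delta'\ge0$ has mass at most
$1/(N+1)$. Where $\Delta'\le2^{|p|}M_t$, we have $\nu_p/\rho_t\le2^{|p|+2}$. The
remaining strings have $\nu_p$-mass at most $2/(N+1)$, and satisfy
$\nu_p/\rho_t\le2^{N+1}$. Thus $D_N(\nu_p\|\rho_t)\le|p|+2+2$.

\paragraph{Part (b).}
Let $p$ be a shortest program for $\mu$. Let $f(i)$ be the least $s$ with
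$\Pr[T_p(g(i))>s]\le1/(g(i)+1)$. Then $f$ is total computable and
$K(f)\le K(\mu)+K(g)+O(1)$. After enlarging $C$, part (c) applies with $N=g(n)$.
\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The learner runs the stopping rule in regime (I), with $a=2$, on
$\lceil m/2\rceil$ of the samples. With probability at least $1-\beta/2$ it
obtains $t$ with $\Lambda:=\Lambda_n(t)=O(1/m)$. Condition on such a $t$.

Fix an enumeration of the pairs $(\theta,\kappa)$, where $\theta$ is a finitely
supported rational distribution on strings and $\kappa\in(0,1)$ is rational. Each
pair defines a candidate
\[
\pi_{\theta,\kappa}:=(1-\kappa)\sum_p\theta_p\,\nu_{p,t}+\kappa\rho_t .
\]
The learner applies the progressive mixture rule (see \cite{YB99}) to the
remaining $m'=\lfloor m/2\rfloor$ samples. That is, it puts the uniform prior on
the first $m'$ candidates, forms the Bayesian predictive distribution on
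$\bits^n$ after $i$ samples for each $i=0,\dots,m'$, and outputs the average
$\rho$ of these distributions. The Bayesian mixture on $m'+1$ samples is at least
$\pi^{\otimes(m'+1)}/m'$ for each listed candidate $\pi$. The chain rule and
convexity therefore give
\begin{equation}\label{eq:prog}
\E\,D_n(\xi\|\rho)\le D_n(\xi\|\pi)+\frac{\log m'}{m'+1}.
\end{equation}

Fix $\kappa$. Choose $\theta$, supported on total programs, such that
$\sum_p\theta_p\nu_p$ is within total variation distance $\kappa$ of $\xi$ on
infinite sequences. This choice does not depend on $n$, $m$ or $t$. Let
$\pi=\pi_{\theta,\kappa}$ and $C_\theta:=\sum_p\theta_p2^{|p|}$. Since
$\Pr[T_p(n)>t]\le2^{|p|}\Lambda$ for total $p$, the distance between $\xi$ and
$\pi$ on $\bits^n$ is at most $2\kappa+C_\theta\Lambda$.

Apply \eqref{eq:split} with $N=n$. On $G$ we have $\xi/\pi\le R:=4C'/\kappa$. For
$0\le v\le R$ we have $v\log v\le(v-1)_+\log(eR)$. Using this on $G$ with
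$v=\xi/\pi$ gives
\[
D_n(\xi\|\pi)\le(2\kappa+C_\theta\Lambda)\log(eR)
+2C'\Lambda\bigl(n+1+\log(1/\kappa)\bigr).
\]
For large $m$ this candidate is listed. The right side of \eqref{eq:prog} is then
at most
\[
2C'\Lambda n+2\kappa\log(4eC'/\kappa)+O_{\theta,\kappa}\bigl((\log m)/m\bigr).
\]
For every $m$, the first candidate gives the bound $2C'\Lambda n+O(1)$, because
it dominates a constant multiple of $\rho_t$. Since $\kappa$ was arbitrary,
$\E\,D_n(\xi\|\rho)\le2C'\Lambda n+\zeta_0(m)$ for a function $\zeta_0(m)\to0$
that does not depend on $n$. Markov's inequality, with failure probability
$\beta/2$, completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{The prior.}
Let $h(i):=2^{2^{2^i}}$. For a program $p$, let $\tau_p$ be the least $s$ with
\[
\Pr[T_p(h(|p|))\le s]>1-2^{-h(|p|)} .
\]
Call $p$ \emph{certified} if there is such an $s$. Every total program is
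certified. The numbers $\omega_s:=\sum_{\tau_p\le s}2^{-|p|}$ are computable
rationals that increase to a limit $\omega\in(0,1]$. For certified $p$, put
$\mu_p:=\nu_p$ if $p$ is total, and $\mu_p:=\nu_{p,\tau_p}$ otherwise. Define
\begin{equation}\label{eq:star}
\xi^*:=\frac1\omega\sum_{p\text{ certified}}2^{-|p|}
\Bigl(\tfrac13\mu_p+\tfrac23\delta_{p0^\infty}\Bigr).
\end{equation}

To see that this is the mixture of a universal prior, choose one shortest program
for each estimable measure. If $p$ is chosen, regard its term as two
environments, $\nu_p$ and $\delta_{p0^\infty}$. Otherwise regard the whole
bracket as one environment. Each estimable $\nu$ receives weight at least
$2^{-K(\nu)}/3$. It receives at most three contributions, since in each of the
three roles it determines $p$. Each contribution is $O(2^{-K(\nu)})$, since $p$
and a constant number of further bits describe $\nu$.

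\paragraph{Simulating the source.}
For $n=2^k$, let $\alpha_k$ record which strings $p$ with $h(|p|)<n$ are total
programs. These strings have length less than $\log\log k$, so
$K(k,\alpha_k)=O(\log k)$. Also, $(k,\alpha_k)$ determines $\alpha_{k'}$ for
every $k'\le k$.

Put $J:=n^3$. For $0\le j\le J$, let $s_{k,j}$ be the least $s$ with
$\omega_s\ge j/J$, or $\infty$ if there is none. When $j\ge1$ and
$s=s_{k,j}<\infty$, we compute from $(k,\alpha_k,j)$ a rational distribution
$Q_{k,j}$ on $\bits^n$ as follows. Restrict \eqref{eq:star} to the programs with
$\tau_p\le s$, and normalize by $\omega_s$. If $\alpha_k$ lists $p$ as total,
replace $\mu_p$ by $\nu_{p,t}$ for the least $t$ with $\Pr[T_p(n)>t]\le2^{-n}$.
Replace every other $\mu_p$ by $\nu_{p,\tau_p}$.

The last replacement changes nothing if $p$ is not total. If $p$ is total, then
$h(|p|)\ge n$, and it changes the marginal on $\bits^n$ by at most $2^{-n}$. So
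$Q_{k,j}$ is within total variation distance $(\omega-\omega_s)/\omega+2^{-n}$ of
the marginal of $\xi^*$.

Call $j$ \emph{$k$-accurate} if $s_{k,j}<\infty$ and
$\omega-j/J\le\omega/(40m(n))$. For large $k$ such a $j$ exists, since
$m\le n^2$, and it satisfies
\begin{equation}\label{eq:tv}
\text{$m$ samples from $Q_{k,j}$ and $m$ samples from $\xi^*$ are within total variation $1/20$.}
\end{equation}

\begin{lemma}\label{lem:gap}
For every $s$, $\omega-\omega_s=\Omega(2^{-K(s)})$.
\end{lemma}

\begin{proof}
Only finitely many programs have $\tau_p\le s$, and they can be listed from $s$.
So from $s$ we can compute an index of a machine that prints zeros forever and
differs from $V(p)$ for all these $p$. A shortest program for this index is
total, has length at most $K(s)+O(1)$, and is certified after time $s$.
\end{proof}

\begin{lemma}[Self-training]\label{lem:self}
There is a constant $C_1$ such that, for every learner and every computable
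$m(n)\le n^2$, some partial computable map $(k,\alpha_k,j)\mapsto s'$ has the
following property for all large $k$ and all $\epsilon>0$. If $j$ is $k$-accurate
and the learner achieves $D_n(\xi^*\|\rho)\le\epsilon n$, then $s'$ is defined and
\[
\omega-\omega_{s'}\le C_1(\epsilon+n^{-3}).
\]
\end{lemma}

\begin{proof}
We first define hard environments, which do not depend on the learner. Let
$K_s(y)$ be the length of the shortest description of $y$ found within $s$ steps,
so that $K_s$ decreases to $K$. When $s_{k,i}<\infty$, let $y_{k,i}$ be the first
string of length $n/2$ with $K_{s_{k,i}}(y_{k,i})\ge n/2$. It exists by counting.
For certified $p$, let $z_p$ be the sequence whose block $k$, for each $k$, is
$y_{k,i}$ with $i=\lfloor J\omega_{\tau_p}\rfloor$. This sequence is computable
from $p$. By Lemma~\ref{lem:dom}, there is $c_1>0$ with
$\xi^*\ge c_1\sum_{p\text{ certified}}2^{-|p|}\delta_{z_p}$.

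For a time $s'$, let $E(s')$ be the event that block $k$ equals $y_{k,i}$ for
some $i$ with $s'<s_{k,i}<\infty$. Put $i_0:=\lfloor J\omega_{s'}\rfloor$. The
programs with $\omega_{\tau_p}<(i_0+1)/J$ have total weight at most
$(i_0+1)/J\le\omega_{s'}+1/J$. For every other certified $p$, the sequence $z_p$
lies in $E(s')$. Thus
\begin{equation}\label{eq:hard}
\xi^*(E(s'))\ge c_1(\omega-\omega_{s'}-1/J).
\end{equation}

We now describe the map. By \eqref{eq:tv}, the learner halts on samples from
$Q_{k,j}$ with probability greater than $0.6$. Search for a time $u$ within which
it halts with probability at least $0.6$. Let $\bar\rho(y)$ be the expected
probability that its output gives to ``block $k$ equals $y$'', where the samples
come from $Q_{k,j}$ and runs longer than $u$ contribute zero. The set
$Y:=\{y:\bar\rho(y)>2^{-n/4}\}$ has at most $2^{n/4}$ elements and is computed
from $(k,\alpha_k,j)$. So each $y\in Y$ has $K(y)\le n/4+O(\log n)<n/2$. Search
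for a time $s'$ with $K_{s'}(y)<n/2$ for all $y\in Y$, and output it.

Let $E=E(s')$. None of the at most $J+1$ strings that define $E$ lies in $Y$. By
Markov's inequality, on samples from $Q_{k,j}$ the learner halts with
$\rho(E)\le2^{-n/8}$ with probability at least $0.6-(J+1)2^{-n/8}\ge1/2$. By
\eqref{eq:tv}, it does so on samples from $\xi^*$ with probability greater than
$1/3$. Hence some output $\rho$ satisfies both $\rho(E)\le2^{-n/8}$ and
$D_n(\xi^*\|\rho)\le\epsilon n$.

Let $q=\xi^*(E)$. If $q\ge1/J$, then \eqref{eq:event} gives
$\epsilon n\ge q(n/8-\log(eJ))\ge qn/10$. In either case $q\le10\epsilon+1/J$,
and the lemma follows from \eqref{eq:hard}.
\end{proof}

\paragraph{Part (a).}
Let $c:=\omega/(200C_1)$. Suppose that a learner achieves
$D_n(\xi^*\|\rho)\le cn/m$ for all large $n$. From a $k$-accurate $j$, compute
$s'$ by Lemma~\ref{lem:self}, and put $j':=\lfloor8J\omega_{s'}\rfloor$. Then
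$s_{k+1,j'}\le s'$, and for large $k$,
\[
\omega-\frac{j'}{8J}\le\frac{\omega}{200\,m(n)}+O(n^{-3})
\le\frac{\omega}{160\,m(n)}\le\frac{\omega}{40\,m(2n)} .
\]
So $j'$ is $(k+1)$-accurate. Start from one fixed accurate value at a large $k_0$
and iterate. This computes a $k$-accurate $j$ from $(k,\alpha_k)$ alone, for
every $k\ge k_0$. The time $s=s_{k,j}$ then has $K(s)=O(\log k)$ and
$\omega-\omega_s\le1/m=2^{-\Omega(k)}$. This contradicts Lemma~\ref{lem:gap}.

\paragraph{Part (b).}
The $k$-accurate values include all integers in an interval of length
$J\omega/(40m)$ just below $J\omega$. One of them is a multiple of a power of two
exceeding $J\omega/(80m)$, with quotient less than $80m$. This $j$ has
$K(j)\le\log m+O(\log k)$. Suppose the learner achieves
$D_n(\xi^*\|\rho)\le\epsilon n$. Then the time $s'$ of Lemma~\ref{lem:self} has
$K(s')\le\log m+O(\log k)$, and the two lemmas give
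\[
\frac{1}{m\,k^{O(1)}}\le\omega-\omega_{s'}\le C_1(\epsilon+n^{-3}).
\]
Since $m\le n^2$, we obtain $\epsilon>1/(mk^{C_0})$ for large $k$. The
descriptions of the learner and of the function $m$ add only a constant to
$K(s')$, so $C_0$ does not depend on them. \qed

\section{Proof of Theorem \ref{thm:total}}\label{app:total}

Let $m:=\lfloor2^{(1-\gamma)n}\rfloor$. There are at most $2^{mn+1}$ training
sets of at most $m$ sequences. By K\"onig's lemma, the learner uses boundedly
many coins on each of them, so its average output $\bar\rho$ can be computed.
Call $x\in\bits^n$ \emph{light} for a training set if
$\bar\rho(x)\le4\cdot2^{-n}$. At least three quarters of all strings are light.

Draw a list of $R:=8(mn+1)$ uniform strings. For a given training set,
Hoeffding's inequality shows that fewer than half of the entries are light with
probability at most $e^{-R/8}<2^{-(mn+1)}$. So some list has at least half of its
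entries light for every training set. Let $\mu$ print a uniformly random entry of
the first such list, followed by zeros. Then $K(\mu)\le2\log k+O(1)$, so
$w_\mu=\Omega(1/k^2)$.

Fix a training set, and let $E$ be the set of light entries of the list. Then
$\xi(E)=\Omega(1/k^2)$ and $\bar\rho(E)\le4R2^{-n}\le2^{-\gamma n/2}$ for large
$n$. By Markov's inequality, $\rho(E)\le2^{-\gamma n/4}$ with probability at
least $1-2^{-\gamma n/4}$. For such $\rho$, \eqref{eq:event} gives
$D_n(\xi\|\rho)=\Omega(n/k^2)$. \qed

\section{Proof of Theorem \ref{thm:nolength}}\label{app:nolength}

Fix a large $n=2^k$, and use the notation of Appendix~\ref{app:lower}. As $s$
grows, $\lfloor J\omega_s\rfloor$ stabilizes at a $k$-accurate value $j^*$.

We compute a sequence $z$ from $(k,\alpha_k)$. To find block $i$, put $N:=2^i$.
Search for the least $s\ge i$ such that $j:=\lfloor J\omega_s\rfloor\ge1$ and the
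learner, on samples from $Q_{k,j}$ and horizon $N$, halts within $s$ steps with
probability at least $0.6$. The search ends, by the halting assumption and
\eqref{eq:tv} applied to $j^*$. Average the outputs of these runs as in
Lemma~\ref{lem:self}, obtaining a function $\bar\rho$ of block $i$. Let block $i$
of $z$ be the first string $y$ of length $N/2$ with $\bar\rho(y)\le2^{-N/2}$.

We have $K(\delta_z)=O(\log k)$. So $\delta_z$ has prior weight
$q_0\ge k^{-O(1)}$, with an exponent that does not depend on the learner once $k$
is large. For all large $i$, the search uses $j=j^*$. Let $E$ be the event that
block $i$ agrees with $z$, so that $\xi^*(E)\ge q_0$. By Markov's inequality and
\eqref{eq:tv}, on samples from $\xi^*$ the learner halts with
$\rho(E)\le2^{-N/4}$ with probability at least $0.6-2^{-N/4}-1/20>1/3$. For such
$\rho$ and large $N$, \eqref{eq:event} gives
\[
D_N(\xi^*\|\rho)\ge q_0\bigl(N/4-\log(e/q_0)\bigr)>N/k^{C_0}
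\]
for a suitable constant $C_0$. \qed

\end{document}
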